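# Truncated Gaussian and Exponential Mechanisms on Non-Convex Sets: Tight RDP Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gaussian mechanism can be forced to return a valid value by redrawing its noise until the output lies in a public set $S$. Fu, Sun, Liu and Chen showed that this truncation keeps the Rényi differential privacy (RDP) bound $\alpha/2\sigma^2$ when $S$ is an interval, and the same is known for convex sets. However, valid outputs need not form a convex set. We extend the theorem to Borel sets in every dimension, in terms of the *gap* of $S$: the largest length that a segment with endpoints in $S$ can spend outside $S$. For every gap, noise level and order $\alpha$, we determine the worst-case RDP exactly, and we do the same for $(\epsilon,\delta)$-DP. The answers do not depend on the dimension, and the worst set is a line with one interval removed. We also give the optimal factors by which the RDP bound and the Gaussian DP parameter grow. All these guarantees extend to the exponential mechanism with a strongly convex loss.

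## 1 Introduction

Differential privacy [1] limits what a released statistic can reveal about one individual. Its guarantees are commonly stated as $(\epsilon,\delta)$-DP, as Rényi differential privacy (RDP) [2], or as Gaussian differential privacy (GDP) [3]. For the Gaussian mechanism all three are known exactly.

Gaussian noise can move an answer outside the set $S$ of meaningful values. One remedy is to redraw the noise until the answer lies in $S$. The probability of acceptance then depends on the data, so the privacy analysis has to be redone. Fu, Sun, Liu and Chen [4, Theorem 3.1] did this for $S=[a,b]$ and obtained the untruncated guarantee $(\alpha,\alpha/2\sigma^2)$-RDP.

Many sets of valid outputs are not convex. A location may have to avoid a lake, and a numerical setting may have to avoid several forbidden bands. Such sets raise two difficulties. First, the output density is no longer log-concave, and the untruncated guarantee can fail. Second, a bound that pays for the inverse acceptance probability is of little use, because this probability can be arbitrarily small.

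We address both difficulties with the parameter
$$\operatorname{gap}(S)=\sup_{x,y\in S}\ \operatorname{length}\big([x,y]\setminus S\big).$$
Convex sets have gap zero. On the line, the gap is the total length missing from the convex hull of $S$. If $S$ is a convex set with holes removed, its gap is at most the sum of the diameters of the holes.

Earlier work mostly concerns convex sets. Holohan et al. [5] and Chen and Hale [6] calibrate redrawn Laplace and Gaussian noise on intervals and boxes. Hu et al. [7] give per-instance RDP bounds for Gaussian noise on boxes. Gopi, Lee and Liu [8] prove a GDP bound for the exponential mechanism with a strongly convex loss on any convex set, which implies the Gaussian theorem of [4]. In work on randomized smoothing, Khilji, Furutanpey and Dustdar [9] consider general measurable sets. They characterize the untruncated divergence bound by log-concavity of the acceptance probability, and they bound the KL divergence given a bound on the conditional covariance. To our knowledge, the worst case in terms of the non-convexity of $S$ has not been determined before. Our contributions are the following.

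- We determine the exact worst-case RDP and $(\epsilon,\delta)$-DP of the truncated Gaussian mechanism over all sets of a given gap, in every dimension (Theorem 3.1). Gap zero gives the Gaussian theorem of [4].
- We give closed-form bounds with optimal constants (Theorem 3.2). For example, if the gap is one standard deviation of the noise, the RDP bound grows by a factor of about $1.57$ and the GDP parameter by about $1.43$.
- We prove the same guarantees for the exponential mechanism with a strongly convex loss (Theorem 4.1). This removes the convexity of the domain from the theorem of [8], at the smallest possible cost.

## 2 Preliminary Knowledge

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $|E|$ for Lebesgue measure. Norms are Euclidean.

### 2.1 Differential Privacy

For distributions $P,Q$ with densities $p,q$ and for $\epsilon\in\mathbb R$, let
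$$H_\epsilon(P\|Q)=\sup_A\big[P(A)-e^\epsilon Q(A)\big]=\int(p-e^\epsilon q)_+ .$$

**Definition 2.1 (Differential Privacy).** A mechanism $\mathcal M$ satisfies $(\epsilon,\delta)$-DP if $H_\epsilon(\mathcal M(D)\|\mathcal M(D'))\le\delta$ for all neighboring datasets $D,D'$.

**Definition 2.2 (Sensitivity [1]).** A function $f$ with values in $\mathbb R^d$ has sensitivity $\mu$ if $\|f(D)-f(D')\|\le\mu$ for all neighboring $D,D'$.

**Definition 2.3 (Gaussian Differential Privacy [3]).** A mechanism $\mathcal M$ satisfies $\eta$-GDP if, for all neighboring $D,D'$ and all events $A$,
$$\Phi^{-1}(\Pr[\mathcal M(D)\in A])\le\Phi^{-1}(\Pr[\mathcal M(D')\in A])+\eta .$$

The following lemma relates the two privacy notions.

**Lemma 2.4 (Conversion between GDP and DP [3]).** A mechanism satisfies $\eta$-GDP if and only if it satisfies $\big(\epsilon,H_\epsilon(N(0,1)\|N(\eta,1))\big)$-DP for every $\epsilon\ge0$.

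### 2.2 Rényi Differential Privacy

Throughout, $\alpha>1$ and $\beta=\alpha-1$.

**Definition 2.5 (Rényi Divergence and RDP [2]).** Let $D_\alpha(P\|Q)=\beta^{-1}\ln\int p^\alpha q^{-\beta}$. A mechanism $\mathcal M$ satisfies $(\alpha,R)$-RDP if $D_\alpha(\mathcal M(D)\|\mathcal M(D'))\le R$ for all neighboring $D,D'$.

We use two standard identities. If $Q\propto e^{\psi}P$, then
$$\beta D_\alpha(P\|Q)=\ln \mathbf E_Pe^{-\beta\psi}+\beta\ln \mathbf E_Pe^{\psi}.\tag{1}$$
Also, the formula $y^\alpha=\alpha\beta\int_{\mathbb R}(y-e^\epsilon)_+e^{\beta\epsilon}\,d\epsilon$ gives
$$e^{\beta D_\alpha(P\|Q)}=\alpha\beta\int_{\mathbb R}e^{\beta\epsilon}H_\epsilon(P\|Q)\,d\epsilon.\tag{2}$$

### 2.3 Needle Decomposition

To pass from $\mathbb R^d$ to the line, we use the Euclidean case of Klartag's localization theorem with a guiding function.

**Lemma 2.6 (Needle Decomposition [10, Theorems 1.4 and 1.5]).** Let $B\subset\mathbb R^d$ be bounded, open and convex, and let $\zeta\in L^1(B)$ have integral zero. Let $u$ be any maximizer of $\int_Bv\zeta$ over the 1-Lipschitz functions $v$. Let $N$ be the set of points of $B$ that lie in no open segment along which $u$ has slope 1. Then $\zeta=0$ almost everywhere on $N$. Moreover, there are a measure $\pi$ on an index set, open segments $I_i\subset B$, and measures $\nu_i$ on $I_i$ such that:

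1. $|A\setminus N|=\int\nu_i(A)\,d\pi(i)$ for every Borel set $A\subset B$.
2. For $\pi$-almost every $i$, the function $u$ is an arclength coordinate on $I_i$, the measure $\nu_i$ has a positive log-concave density in this coordinate, and $\int\zeta\,d\nu_i=0$.

The theorem is stated in [10] for $d\ge2$. For $d=1$, apply it on $B\times(0,1)$ with $u$ and $\zeta$ independent of the second coordinate. All the segments are then horizontal, and they can be projected to $B$.

## 3 Truncated Gaussian Mechanism

This section describes the mechanism on a general set and gives its worst-case privacy loss.

### 3.1 Algorithm Description

> **Algorithm 1: Gaussian mechanism truncated to a set**
>
> **Input:** a function $f$ of sensitivity $\mu$, a dataset $D$, a noise multiplier $\sigma$, a public Borel set $S\subset\mathbb R^d$ with $|S|>0$
>
> **Output:** a point of $S$
>
> 1. Draw $Y\sim N(f(D),\mu^2\sigma^2I_d)$.
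> 2. While $Y\notin S$, draw $Y$ again.
> 3. Return $Y$.

Only $Y$ is released, and the number of draws is kept secret. The algorithm of [4] is the case where $d=1$, $S=[a,b]$, and $f$ is clipped to $[0,\mu]$.

Our bounds are expressed through a line with one interval removed. Fix $w\ge0$ and $h>0$. For $l\in\mathbb R$, put
$$S_l=\mathbb R\setminus(l,l+w),\qquad W(l)=\Phi(l)+\Phi(-l-w).$$
Let $P_l$ and $Q_l$ be $N(0,1)$ and $N(h,1)$ conditioned on $S_l$. Then $Q_l\propto e^{hx}P_l$ and $\mathbf E_{P_l}e^{tX}=e^{t^2/2}W(l-t)/W(l)$.

Define $R_{w,h}(\alpha)=\sup_lD_\alpha(P_l\|Q_l)$ and $\delta_{w,h}(\epsilon)=\sup_lH_\epsilon(P_l\|Q_l)$. By (1) and the definition of $H_\epsilon$,
$$R_{w,h}(\alpha)=\frac{\alpha h^2}{2}+\frac1{\alpha-1}\,\sup_{l}\ \ln\frac{W(l+(\alpha-1)h)\,W(l-h)^{\alpha-1}}{W(l)^{\alpha}},\tag{3}$$
$$\delta_{w,h}(\epsilon)=\sup_l\int_{S_l}\left(\frac{\phi(x)}{W(l)}-e^\epsilon\,\frac{\phi(x-h)}{W(l-h)}\right)_+dx.\tag{4}$$

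### 3.2 Main Result

**Theorem 3.1.** *Suppose that $\operatorname{gap}(S)\le w\mu\sigma$, and let $h=1/\sigma$. Then Algorithm 1 satisfies $(\alpha,R_{w,h}(\alpha))$-RDP for every $\alpha>1$, and $(\epsilon,\delta_{w,h}(\epsilon))$-DP for every $\epsilon\ge0$.*

*For every fixed $d,w,\sigma,\alpha$ and $\epsilon$, these are the smallest bounds valid for all such $S$ and $f$.*

*Proof.* Let $F(x;D)=\|x-f(D)\|^2/(2\mu^2\sigma^2)$. The output has density proportional to $e^{-F(x;D)}$ on $S$. This loss is $\lambda$-strongly convex with $\lambda=(\mu\sigma)^{-2}$. For neighboring datasets, the difference of the losses is affine and $G$-Lipschitz with $G=\mu\lambda$. Since $G/\sqrt\lambda=1/\sigma$, both guarantees follow from Theorem 4.1 below.

For tightness, rescale so that $\mu\sigma=1$, and take $f(D)=0$ and $f(D')=he_1$. If $w=0$, take $S=\mathbb R^d$. If $d=1$, the sets $S_l$ have gap $w$ and produce exactly the pairs $(P_l,Q_l)$.

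If $d\ge2$ and $w>0$, choose $0<w'<w$ and a ball $C\subset\mathbb R^{d-1}$ of diameter $\sqrt{w^2-w'^2}$. Let $S=(\mathbb R\setminus(l,l+w'))\times C$. This is a convex cylinder with one hole of diameter $w$, so its gap is at most $w$. The last $d-1$ output coordinates are independent of the first and have the same law on both datasets. Hence both divergences equal those of the first coordinate. They tend to the divergences of $(P_l,Q_l)$ as $w'\uparrow w$. $\square$

From now on let $z=w/2$. If $w=0$, then $W\equiv1$ and (3) equals $\alpha/2\sigma^2$. If $w>0$, then $W<1$, and $W$ attains its minimum $2\Phi(-z)$ only at $l=-z$. Therefore
$$\frac{\alpha}{2\sigma^2}<R_{w,1/\sigma}(\alpha)\le\frac{\alpha}{2\sigma^2}+\frac{\alpha}{\alpha-1}\ln\frac1{2\Phi(-z)} .$$
So every positive gap has a cost in the worst case, but this cost is bounded however small the acceptance probability is.

The next theorem expresses the cost as a factor. Let $r(x)=\phi(x)/\Phi(-x)$ be the Gaussian hazard rate, and put
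$$\kappa=1+z\,r(z),\qquad \gamma=\frac{r(z)}{r(0)}=\frac{e^{-z^2/2}}{2\Phi(-z)} .$$

**Theorem 3.2.** *For all $h>0$, $\alpha>1$ and $\epsilon\ge0$,*
$$R_{w,h}(\alpha)\le\kappa\,\alpha h^2/2,\qquad \delta_{w,h}(\epsilon)\le H_\epsilon\big(N(0,1)\|N(\gamma h,1)\big).$$
*Hence, if $\operatorname{gap}(S)\le w\mu\sigma$, Algorithm 1 satisfies $(\alpha,\kappa\alpha/2\sigma^2)$-RDP and $(\gamma/\sigma)$-GDP. For every fixed $d,w$ and $\alpha$, neither $\kappa$ nor $\gamma$ can be replaced by a smaller constant independent of $\sigma$.*

*Proof.* Fix $l$. Let $P^t\propto e^{tx}P_l$ and $\Lambda(t)=\ln\mathbf E_{P_l}e^{tX}$. Then $P^0=P_l$ and $P^h=Q_l$. Each $P^t$ is a translate of $P_{l-t}$, so Theorem 3.3 below applies to it.

First, $\Lambda''(t)=\operatorname{Var}_{P^t}(X)\le\kappa$. By (1) and Taylor's formula,
$$\beta D_\alpha(P_l\|Q_l)=\Lambda(-\beta h)+\beta\Lambda(h)\le\kappa(\beta^2+\beta)h^2/2=\beta\kappa\alpha h^2/2 .$$

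Second, for every event $A$ with $0<P_l(A)<1$,
$$\left|\frac{d}{dt}\Phi^{-1}(P^t(A))\right|=\frac{|\operatorname{Cov}_{P^t}(X,\mathbf 1_A)|}{\phi(\Phi^{-1}(P^t(A)))}\le\gamma .\tag{5}$$
Integrating over $[0,h]$ shows that the pair $(P_l,Q_l)$ satisfies $\gamma h$-GDP. Lemma 2.4 gives the bound on $\delta_{w,h}$. The guarantees for Algorithm 1 then follow from Theorem 3.1 and Lemma 2.4.

For optimality, take $l=-z$ and let $h\to0$. The variance of $P_{-z}$ is $\kappa$, so $D_\alpha(P_{-z}\|Q_{-z})\sim\kappa\alpha h^2/2$. For $A=(-\infty,-z]$ and $t=0$, the quotient in (5) equals $r(z)/(2\phi(0))=\gamma$. Thus both constants are optimal for $d=1$. By Theorem 3.1, the worst case is the same in every dimension. $\square$

**Theorem 3.3.** *Let $X\sim P_l$ and $U=\phi\circ\Phi^{-1}$. Then $\operatorname{Var}(X)\le\kappa$, and $|\operatorname{Cov}(X,\mathbf 1_A)|\le\gamma\,U(P_l(A))$ for every event $A$.*

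*Proof.* **I. The variance.** The second moment of $P_{-z}$ is $\kappa$. Hence $\kappa>z^2$, and the function $k(x)=(\kappa-x^2)\phi(x)$ has integral zero over $S_{-z}$.

We have $k\ge k(z)$ on $[-z,z]$ and $k\le k(z)$ elsewhere. So among intervals of length $w$, the interval $(-z,z)$ has the largest integral of $k$. It follows that $\int_{S_l}k\ge\int_{S_{-z}}k=0$, that is, $\mathbf EX^2\le\kappa$.

**II. Reduction of the covariance bound to one event.** Let $\chi$ be the quantile function of $X$, and let
$$K(p)=\int_0^p(\mathbf EX-\chi(s))\,ds .$$
If $P_l(A)=p$, then $-K(p)\le\operatorname{Cov}(X,\mathbf 1_A)\le K(1-p)$. Since $U(p)=U(1-p)$, it suffices to prove $K\le\gamma U$.

Write $W=W(l)\le1$ and $p_0=\Phi(l)/W$. The function $U$ vanishes at $0$ and $1$ and satisfies $U''=-1/U$. In particular it is concave, so $U(Wp)\ge WU(p)$. For $p<p_0$ we have $\chi(p)=\Phi^{-1}(Wp)$, and therefore
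$$\chi'(p)=W/U(Wp)\le1/U(p).$$
For $p>p_0$ we have $\chi(p)=-\Phi^{-1}(W(1-p))$, and again $\chi'\le 1/U$.

By Theorem 3.4 below, $r$ is increasing, so $\gamma\ge1$. Thus $(\gamma U-K)''=-\gamma/U+\chi'\le0$ on $(0,p_0)$ and on $(p_0,1)$. The continuous function $\gamma U-K$ vanishes at $0$ and $1$. It remains to show that it is nonnegative at $p_0$, where
$$K(p_0)=p_0(1-p_0)\big(r(-l)+r(l+w)\big).\tag{6}$$

**III. The remaining event.** For $t\in[0,z]$, define $x=x(t)$ and $y=y(t)$ by
$$x+y=2t,\qquad \Phi(-x)/\Phi(-y)=p_0/(1-p_0).$$
For fixed $t$, the ratio decreases from $\infty$ to $0$ as $x$ increases, with nonzero derivative. So the solution is unique and smooth in $t$.

Put $\Sigma(t)=r(x)+r(y)$. Then $p_0(1-p_0)\Sigma(0)=U(p_0)$, and (6) says that $p_0(1-p_0)\Sigma(z)=K(p_0)$. Differentiating the two constraints gives $x'+y'=2$ and $r(x)x'=r(y)y'$. Hence
$$\Sigma'(t)=2\,\frac{r'(x)r(y)+r'(y)r(x)}{r(x)+r(y)} .$$
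This expression is symmetric in $x$ and $y$, so assume $x\le t\le y$. Since $y-t=t-x$, Theorem 3.4 gives
$$\frac{r'(y)-r'(t)}{r(y)}\le\int_t^y\frac{r''}{r}\le\int_x^t\frac{r''}{r}\le\frac{r'(t)-r'(x)}{r(x)} .$$
Rearranging yields $\Sigma'(t)\le2r'(t)$. Convexity of $r$ gives $\Sigma(0)\ge2r(0)$. Therefore
$$\Sigma(z)\le\Sigma(0)+2r(0)(\gamma-1)\le\gamma\Sigma(0),$$
which is $K(p_0)\le\gamma U(p_0)$. $\square$

**Theorem 3.4.** *On $\mathbb R$, the function $r$ is increasing and convex, and $r''/r$ is nonincreasing.*

The first two properties are classical [11].

*Proof.* Let $Y$ have density $r(x)e^{-xy-y^2/2}$ on $y>0$, and let $m_j=\mathbf EY^j$. Differentiation in $x$ gives $r'=rm_1>0$ and $m_j'=m_1m_j-m_{j+1}$. Hence
$$r''/r=2m_1^2-m_2,\qquad (r''/r)'=m_3-5m_1m_2+4m_1^3 .$$
For a log-concave density on $(0,\infty)$, the sequence $m_j/j!$, $j\ge0$, is log-concave [12]. This gives $m_2\le2m_1^2$, so $r$ is convex. It also gives $m_1m_3\le\frac32m_2^2$, so
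$$m_1\,(r''/r)'\le\tfrac12(3m_2-4m_1^2)(m_2-2m_1^2).\tag{7}$$

**I. $x\ge0$.** The density of $Y$ is decreasing, so it is a mixture of uniform densities on intervals $(0,L)$. Then $3m_2=\mathbf EL^2\ge(\mathbf EL)^2=4m_1^2$, and the right side of (7) is nonpositive.

**II. $x<0$.** Let $v=\operatorname{Var}(Y)=-m_1'$. Since $m_1=r-x$, we have $v=1-r'=1-rm_1$. By convexity, $v\ge1-r'(0)=1-2/\pi>1/3$. Differentiating $r''/r=m_1^2-v$ and using $v'=-r''$ gives
$$(r''/r)'=-2m_1v+r(m_1^2-v)=m_1(1-3v)-rv<0 .\qquad\square$$

## 4 Truncated Exponential Mechanism

This section proves the upper bounds of Theorem 3.1 for a larger class of mechanisms. The proofs use only the notation of Section 3.1.

### 4.1 Algorithm Description

> **Algorithm 2: Exponential mechanism truncated to a set**
>
> **Input:** an open convex set $\Omega\subset\mathbb R^d$, a dataset $D$, a loss $F(\cdot\,;D):\Omega\to\mathbb R$, a public Borel set $S\subset\Omega$ with $|S|>0$
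>
> **Output:** a point of $S$
>
> 1. Draw $Y$ from the density proportional to $e^{-F(x;D)}$ on $\Omega$.
> 2. While $Y\notin S$, draw $Y$ again.
> 3. Return $Y$.

We make the same assumptions on the loss as [8], with constants $\lambda,G>0$. For every $D$, the function $F(x;D)-\lambda\|x\|^2/2$ is convex. For neighboring $D,D'$, the difference $F(\cdot\,;D)-F(\cdot\,;D')$ is $G$-Lipschitz.

### 4.2 Main Result

**Theorem 4.1.** *Suppose that $\operatorname{gap}(S)\le w/\sqrt\lambda$, and let $h=G/\sqrt\lambda$. Then Algorithm 2 satisfies $(\alpha,R_{w,h}(\alpha))$-RDP for every $\alpha>1$, and $(\epsilon,\delta_{w,h}(\epsilon))$-DP for every $\epsilon\ge0$.*

The proof reduces the problem to a line. Theorem 4.2 then merges all the holes into one, and Theorem 4.3 replaces the density by a Gaussian.

*Proof.* Rescale so that $\lambda=1$. Fix neighboring $D,D'$ and let $V=F(\cdot\,;D)$. The output law $P$ on $D$ has density $p\propto e^{-V}\mathbf 1_S$. The output law on $D'$ has the form $Q^u\propto e^{hu}P$ for a 1-Lipschitz function $u$. We bound the divergences for all such $u$.

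Intersecting $S$ with a convex set does not increase its gap. Also, $e^{-V}$ has Gaussian tails. By intersecting with growing balls and using dominated convergence, we may assume that $\Omega$ is bounded. The 1-Lipschitz functions on $\Omega$, taken modulo constants, then form a compact convex set in the uniform topology.

We will use the following consequence of Lemma 2.6. Let $\xi$ be a bounded Borel function with $\mathbf E_P\xi=0$, and suppose that $u$ maximizes $\mathbf E_P[v\xi]$ over 1-Lipschitz $v$. Apply the lemma to $\zeta=\xi p$. Put $P_i\propto p\,\nu_i$ and $d\bar\pi(i)=(\int p\,d\nu_i)\,d\pi(i)$. Then
$$P=P|_N+\int P_i\,d\bar\pi(i),\qquad \mathbf E_{P_i}\xi=0,\qquad \xi=0\ \ P\text{-a.e. on }N.\tag{8}$$
Here $P|_N$ is the unnormalized restriction, and statements about $i$ hold $\bar\pi$-almost everywhere.

In the coordinate $x=u$ on $I_i$, the law $P_i$ has density proportional to $e^{-V_i}\mathbf 1_{E_i}$, where $V_i(x)-x^2/2$ is convex and $\operatorname{gap}(E_i)\le w$. Let $Q_i\propto e^{hu}P_i$. Theorem 4.2 gives
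$$D_\alpha(P_i\|Q_i)\le R_{w,h}(\alpha),\qquad H_\epsilon(P_i\|Q_i)\le\delta_{w,h}(\epsilon).\tag{9}$$

**I. The RDP bound.** Choose $u$ to maximize $D_\alpha(P\|Q^u)$. Add a constant to $u$ so that
$$\mathbf E_Pe^{hu}=\mathbf E_Pe^{-\beta hu}=:M .$$
By (1), $\beta D_\alpha(P\|Q^u)=\alpha\ln M$.

Let $\xi=e^{hu}-e^{-\beta hu}$, which has mean zero. For any 1-Lipschitz $v$, differentiate (1) along $(1-t)u+tv$ at $t=0$. Maximality gives $\mathbf E_P[(v-u)\xi]\le0$, so (8) applies.

The equality $\mathbf E_{P_i}\xi=0$ says that $e^{hu}$ and $e^{-\beta hu}$ have a common mean $M_i$ under $P_i$. By (1) and (9), $M_i\le e^{\beta R_{w,h}(\alpha)/\alpha}$. On $N$ we have $\xi=0$, and hence $e^{hu}=1$, $P$-almost everywhere. This value obeys the same bound, since $R_{w,h}(\alpha)\ge0$. Averaging by (8) gives $M\le e^{\beta R_{w,h}(\alpha)/\alpha}$, as required.

**II. The $(\epsilon,\delta)$ bound.** Fix an event $A$. The cases $P(A)\in\{0,1\}$ are trivial, so assume $0<P(A)<1$. Choose $u$ to minimize $Q^u(A)$, and call the minimum $q\in(0,1)$.

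Let $\xi=e^{hu}(q-\mathbf 1_A)$, which has mean zero under $P$. Differentiating $Q^{(1-t)u+tv}(A)$ at $t=0$ gives $\mathbf E_P[(v-u)\xi]\le0$, so (8) applies again. Since $\xi$ never vanishes, $P(N)=0$. The equality $\mathbf E_{P_i}\xi=0$ says that $Q_i(A)=q$. By (9),
$$P(A)=\int P_i(A)\,d\bar\pi(i)\le e^\epsilon q+\delta_{w,h}(\epsilon).$$
Since $q$ is the minimum, this proves the bound for every 1-Lipschitz function. $\square$

**Theorem 4.2.** *Let $J$ be a bounded open interval, and let $V:J\to\mathbb R$ be such that $V(x)-x^2/2$ is convex. Let $E\subset J$ be a Borel set with $|E|>0$ and $\operatorname{gap}(E)\le w$. Let $P\propto e^{-V}\mathbf 1_E$ and $Q\propto e^{hx}P$. Then, for all $\alpha>1$ and $\epsilon\ge0$,*
$$D_\alpha(P\|Q)\le R_{w,h}(\alpha),\qquad H_\epsilon(P\|Q)\le\delta_{w,h}(\epsilon).$$

*Proof.* By dominated convergence, it suffices to treat the case where $E$ lies in a compact subinterval of $J$. On that subinterval, $V-x^2/2$ agrees with a finite convex function on $\mathbb R$. So we may assume that $V$ is defined on all of $\mathbb R$. Write $\rho=e^{-V}$.

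The convex hull of $E$ has length at most $|E|+w$. Choose $[a,b]\supset E$ with $b-a=|E|+w$, and let
$$\mathcal G=\Big\{g\in L^\infty[a,b]:\ 0\le g\le1,\ \int_a^b(1-g)\le w\Big\}.$$
This set is convex and weak-* compact, and it contains $\mathbf 1_E$. For $g\in\mathcal G$, let $P_g\propto g\rho$, $Q_g\propto e^{hx}g\rho$, and $Z_t=\int e^{thx}g\rho$. Each $Z_t$ is bounded away from zero on $\mathcal G$, because $\int g\ge|E|$.

Both divergences of $(P_g,Q_g)$ are therefore weak-* continuous in $g$. Fix one of the two, and let $g$ maximize it. We show that $g$ may be taken to be the indicator of $[a,b]\setminus(c,c+w)$ for some $c\in[a,b-w]$. This is immediate for $w=0$, so assume $w>0$.

In each case, $g$ maximizes a differentiable, scale-invariant functional $\Theta$ on $\mathcal G$. We write its derivative at $g$ in a direction $\dot g$ as $-\int\dot g\,k\rho$, and compute $k$.

**I. The divergence $D_\alpha$.** Take $\Theta=\ln Z_{-\beta}+\beta\ln Z_1-\alpha\ln Z_0$. Then
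$$k(x)=\frac{\alpha}{Z_0}-\frac{e^{-\beta hx}}{Z_{-\beta}}-\frac{\beta e^{hx}}{Z_1},$$
which is strictly concave.

**II. The divergence $H_\epsilon$.** We may assume that the maximum is positive. At the maximizer $g$, put
$$A=\{x:e^{\epsilon+hx}/Z_1\le1/Z_0\},\qquad p=P_g(A),\qquad q=Q_g(A).$$
Then $p>e^\epsilon q$, so $p>0$ and $q<1$. With $A$ held fixed, $g$ also maximizes $\Theta(\tilde g)=P_{\tilde g}(A)-e^\epsilon Q_{\tilde g}(A)$. Differentiating gives
$$k(x)=\frac{p-\mathbf 1_A(x)}{Z_0}-\frac{(q-\mathbf 1_A(x))e^{\epsilon+hx}}{Z_1}
=\min\left\{\frac p{Z_0}-\frac{qe^{\epsilon+hx}}{Z_1},\ \frac{(1-q)e^{\epsilon+hx}}{Z_1}-\frac{1-p}{Z_0}\right\}.$$
The first entry of the minimum is concave. The second is $e^{hx}$ times a concave function. Each has at most one zero.

**III. The shape of the maximizer.** In both cases, $k$ has finitely many zeros, the set $\{k>0\}$ is an interval, and $k$ is log-concave on it. Since $\rho$ is strictly log-concave, for every $\tau\ge0$ the set $\{k\rho>\tau\}$ is an interval and the set $\{k\rho=\tau\}$ is finite. All these sets are taken inside $[a,b]$.

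By first-order optimality, $1-g$ maximizes $\int\omega\,k\rho$ subject to $0\le\omega\le1$ and $\int\omega\le w$. By scale invariance, $\int gk\rho=0$.

Suppose that $|\{k>0\}|\le w$. Then $1-g=\mathbf 1_{\{k>0\}}$ almost everywhere. Since $\int g>0$, this gives $\int gk\rho<0$, a contradiction.

Hence there is $\tau>0$ with $|\{k\rho>\tau\}|=w$. The indicator of this set is the unique maximizer $\omega$, by the bathtub principle [13, Theorem 1.14]. So $1-g$ is the indicator of an interval $(c,c+w)$, as claimed.

If $a<c<b-w$, Theorem 4.3 gives the required bound. The cases $c=a$ and $c=b-w$ follow by continuity in $c$. $\square$

The last step uses a transport map that expands distances. It is a one-dimensional variant of Caffarelli's contraction theorem [14], in which both measures have a hole.

**Theorem 4.3.** *Let $V:\mathbb R\to\mathbb R$ be such that $V(x)-x^2/2$ is convex. Let $E=(a,c]\cup[c+w,b)$, where $a<c<b-w$ are finite. Let $P\propto e^{-V}\mathbf 1_E$ and $Q\propto e^{hx}P$. Then there is $l\in\mathbb R$ such that, for all $\epsilon\in\mathbb R$ and $\alpha>1$,*
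$$H_\epsilon(P\|Q)\le H_\epsilon(P_l\|Q_l),\qquad D_\alpha(P\|Q)\le D_\alpha(P_l\|Q_l).$$

*Proof.* The function $l\mapsto\Phi(l)/W(l)$ is continuous, with limits $0$ and $1$. Choose $l$ so that it equals $P((a,c])$. Let $T:E\to S_l$ be the increasing bijection that carries $P$ to $P_l$. Then $T(c)=l$ and $T(c+w)=l+w$. On both pieces of $E$,
$$T'(x)=C\exp\big(T(x)^2/2-V(x)\big)\tag{10}$$
with the same constant $C>0$. At $c$ and $c+w$ this holds with one-sided derivatives.

We claim that $\Delta(x)=T(x)-x$ is nondecreasing. It is continuous on each piece, it satisfies $\Delta(c)=\Delta(c+w)$, and it tends to $-\infty$ at $a$ and to $+\infty$ at $b$.

Fix $x\in E$ and put $s=\Delta(x)$. Let $x_1\le x\le x_2$ be the smallest and largest points of $E$ where $\Delta=s$. By the intermediate value theorem, $\Delta<s$ to the left of $x_1$ and $\Delta>s$ to the right of $x_2$. If $w>0$, the equality $\Delta(c)=\Delta(c+w)$ rules out $x_1=c+w$ and $x_2=c$. So we may take the left derivative at $x_1$ and the right derivative at $x_2$. This gives $T'(x_1)\ge1$ and $T'(x_2)\ge1$.

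By (10), at the three points $x_1,x,x_2$ the function $\ln T'$ agrees with
$$y\mapsto\ln C+(y+s)^2/2-V(y).$$
This function is concave on $\mathbb R$ and nonnegative at $x_1$ and $x_2$. Hence $T'(x)\ge1$, which proves the claim.

Now let $\tilde Q\propto e^{hT}P$. The bijection $T$ carries $(P,\tilde Q)$ to $(P_l,Q_l)$. The ratio $d\tilde Q/dQ\propto e^{h\Delta}$ is nondecreasing, so $\tilde Q(A)\le Q(A)$ for every left half-line $A$. Since $dQ/dP$ is increasing, $H_\epsilon(P\|Q)$ is attained on such a half-line $A$. Therefore
$$H_\epsilon(P\|Q)=P(A)-e^\epsilon Q(A)\le P(A)-e^\epsilon\tilde Q(A)\le H_\epsilon(P_l\|Q_l).$$
This holds for every real $\epsilon$, so (2) gives the inequality for $D_\alpha$. $\square$

This completes the proofs of Theorems 4.1 and 3.1. By Theorem 3.2, Algorithm 2 also satisfies $(\alpha,\kappa\alpha G^2/2\lambda)$-RDP and $(\gamma G/\sqrt\lambda)$-GDP. For $w=0$ we have $\gamma=1$, which is the guarantee of [8]. Since Algorithm 1 is a special case, the optimality statements carry over as well.

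## 5 Conclusion

We have determined the worst-case RDP and $(\epsilon,\delta)$-DP of the Gaussian mechanism truncated to a set of a given gap. In every dimension, the worst case equals that of a line with one interval removed. For a gap of $2z$ standard deviations, the RDP bound grows by the optimal factor $1+z\phi(z)/\Phi(-z)$, and the GDP parameter grows by the optimal factor $e^{-z^2/2}/(2\Phi(-z))$. The same bounds hold for the exponential mechanism with a strongly convex loss. A particular set may be more private than the worst set with its gap. Sets with many small, widely separated holes are a natural case for a finer analysis.
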